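\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The Number of Credit-Based Shaper Classes Needed for Topology-Independent Latency Bounds in Time-Sensitive Networking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A port in Time-Sensitive Networking (TSN) can separate its traffic into $p$ classes, each with its own Credit-Based Shaper (CBS). Known credit bounds give each class a guarantee at one port. We ask what the classes can guarantee end to end, without gates or regulators, in all networks with given routes of at most $h$ hops and utilization at most $u$. The class of every flow at every hop, and all idle slopes, may be chosen optimally. We prove that $\Theta(1+uh)$ classes are necessary and sufficient for a latency bound that is independent of the network size. In the limit of small flows and short packets we obtain three sharp results. The number of classes needed is $(1+o(1))uh/2$ as $u\to0$ and $uh\to\infty$. In the same regime, the optimal latency above this threshold has an explicit exponent. For $p\ge h$ and every $u\le1$, the optimal latency is exactly $(1+u)^h-1$ times the burst duration of the sources.
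\end{abstract}

\section{Introduction}
\label{sec:intro}

Time-Sensitive Networking (TSN) is meant to give real-time flows a latency guarantee that follows from simple admission rules. The Credit-Based Shaper (CBS) is an attractive tool for this, because it shapes a whole Audio-Video Bridging (AVB) class and needs neither per-flow shaping state nor synchronized clocks. Mohammadpour, Stai and Le Boudec \cite{msl} bounded its credit for any number of classes, independently of the traffic; related bounds appear in \cite{cao,zhao}. Their bound isolates the classes of one port from each other. It does not stop the flows within a class from becoming burstier at every hop, and the per-hop latency formulas of the standards can in fact be exceeded \cite{maile}. Sound bounds for a given configuration are obtained by tracking the accumulated latency \cite{zhao,maile,tutorial}.

For a single FIFO class the limit is known. With routes of $h$ hops, there is a bound valid in all topologies if the utilization is below $1/(h-1)$, and there is none above this value \cite{charny,bennett}. The limit can be lifted by time stamps in packets \cite{zdh} or by regulators with per-flow state \cite{ats}. The counterexamples of \cite{charny,bennett} do not apply to a designer who has several classes, knows the whole network, and may change the class of a flow at every hop. To our knowledge, no published result excludes that a few classes always suffice for such a designer.

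In this paper, we determine what $p$ classes can achieve when routes are given and gates are always open. Let $u$ be the utilization and $\tau$ the burst duration of the sources. Theorem~\ref{thm:upper} gives a configuration and a latency bound for every topology. The main result, Theorem~\ref{thm:lower}, is a lower bound on the actual worst-case latency of \emph{every} configuration of certain bounded-degree networks, for sufficiently short packets. Together they show that a size-independent bound requires $\Theta(1+uh)$ classes, so no fixed number suffices. In the limit of small flows and short packets they give the following (Proposition~\ref{prop:tight}).
\begin{itemize}
\item As $u\to0$ and $uh\to\infty$, the number of classes needed is $(1+o(1))uh/2$. With a fixed fraction fewer, the latency can be forced to grow as a power of the network size.
\item As $u\to0$, $p\to\infty$ and $uh/(2p)\to x\in(0,1)$, the optimal guarantee is $\tau\big(\frac{1+x}{1-x}+o(1)\big)^p$.
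\item For $p\ge h$ and every $u\le1$, the optimal guarantee is exactly $\tau((1+u)^h-1)$.
\end{itemize}

The upper bound combines familiar ingredients: classes indexed by hop count, as in deadlock avoidance \cite{merlin}, delay budgets \cite{charny,maile}, and Beck--Fiala rounding \cite{bf}. The lower bound takes the idea of building bursts recursively from \cite{charny,bennett}. What is new is a version of that recursion that works against all configurations, and an inequality that measures the cost of having only $p$ delay values per port. Section~\ref{sec:eval} gives numerical values.

\section{System Model \& Existing Latency Bounds}
\label{sec:sm}

A network is a graph in which each directed link is fed by an output port; we identify the link with its port. Every port has: 1) line rate $c$; 2) $p$ FIFO queues for the AVB classes, in decreasing priority, and a Best Effort (BE) queue below them; 3) a CBS with idle slope $I_q>0$ for each AVB queue $q$ that is used. The idle slopes of a port sum to at most a budget $C<c$. There is no control-data traffic and gates are always open. Buffers are unlimited and initially empty, and credits are initially zero. Packets have at most $L$ bits, and finitely many are emitted in bounded time. A packet joins its next queue as soon as its transmission ends. The usual rules apply.\\
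\textbf{R1:} A free line starts the first packet of the highest-priority nonempty queue that is BE or has nonnegative credit. There is no preemption.\\
\textbf{R2:} The credit of $q$ changes at rate $I_q-c$ while $q$ transmits. It grows at rate $I_q$ while $q$ does not transmit but is backlogged or has negative credit.\\
\textbf{R3:} At all other times the credit is zero. In particular, positive credit is lost when the queue empties.

Each AVB flow $f$ has a fixed path of at most $h$ links and a rate $r_f\le\gamma C$. Its source puts at most $r_f(\tau+t)$ bits into its first queue in any closed interval of length $t$. The rates of the flows through any port sum to at most $uC$, where $0<u\le1$. We call this an \emph{$(h,u,\gamma)$-network}; the value $\gamma=1$ puts no restriction on individual rates.

A \emph{configuration} fixes the class of each flow at each of its hops, and all idle slopes. It may depend on the entire network. Its \emph{latency} $D\in[0,\infty]$ is the supremum of the end-to-end delays of AVB packets over all conforming traffic. For fixed $c$, $C$ and $\tau$, the optimal topology-independent guarantee for small flows and short packets, in units of $\tau$, is
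\begin{equation}
D^*(p,h,u)=\lim_{\gamma\to0}\ \limsup_{L\to0}\ \sup_{(h,u,\gamma)\text{-networks}}\ \inf_{\text{configurations}}\ \frac{D}{\tau}.
\end{equation}
The bound of \cite{charny} gives $D^*(1,h,u)\le uh/(1-(h-1)u)$ for $u<1/(h-1)$.

We use Theorem 1 of \cite{msl}. With all maximum packet lengths set to $L$, it states that the credit $V_i$ of class $i$ satisfies, at all times and for any traffic,
\begin{equation}\label{eq:credit}
V_i\le\frac{I_iL\big(c+\sum_{j<i}(c-I_j)\big)}{c\,\big(c-\sum_{j<i}I_j\big)}\le I_i\theta,
\qquad\text{where }\theta:=\frac{pL}{c-C}.
\end{equation}

\section{Upper Bound on the Latency with an Arbitrary Number of AVB Classes}
\label{sec:upper}

\begin{theorem}[Achievable Latency]\label{thm:upper}
Define $m$ and $a$ in either of the following ways:
\begin{enumerate}
\item $m=\lceil h/p\rceil$ and $a=1/u-(m-1)$;
\item $m=\lceil(h-1)/(p-1)\rceil$ and $a=(1-2\gamma hm)/u-(m-1)/2$, provided $p,h\ge2$.
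\end{enumerate}
If $a\ge1$, then every $(h,u,\gamma)$-network has a configuration with
\begin{equation}\label{eq:upper}
D\le(\tau+h\theta)\Big(1+\frac ma\Big)^p-\tau .
\end{equation}
\end{theorem}

\begin{proof}
Give each flow an offset $o_f\in\{0,\dots,m-1\}$. If $v$ is the $j$th port of $f$, write $o_f+j-1=(i-1)m+e_{f,v}$ with $0\le e_{f,v}<m$, and put $f$ in class $i$ at $v$. A queue $q$ of $v$ gets the idle slope
\[
I_q=\sum_{f\in q}r_f(a+e_{f,v}).
\]
We first choose the offsets so that this is a configuration. In case 1), take all offsets zero. Then $i\le p$, and the slopes of a port sum to at most $uC(a+m-1)=C$.

In case 2), every choice gives $i\le p$, because $o_f+j-1\le m+h-2\le mp-1$. The slopes respect the budget if, at every port $v$,
\begin{equation}\label{eq:round}
\sum_{f\ni v}r_fe_{f,v}\le uC\,\frac{m-1}{2}+2\gamma Chm .
\end{equation}
We obtain this by the rounding method of \cite{bf}. Give each pair (flow, offset) the weight $1/m$, and regard the left side of \eqref{eq:round} as a linear function of the weights. Its initial value is at most $uC(m-1)/2$. The coefficients of any one weight sum to at most $\gamma Chm$ over all ports. Call a port active if its coefficients on the weights in $(0,1)$ sum to more than $2\gamma Chm$. If $n>0$ weights lie in $(0,1)$, then fewer than $n/2$ ports are active, and at most $n/2$ flows own such weights. We can therefore move these weights, preserving the total of each flow and the value at each active port, until one of them reaches $0$ or $1$. Repeating this gives one offset per flow. Once a port is inactive its value changes by at most $2\gamma Chm$, which proves \eqref{eq:round}.

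Next we bound the delays. Let $\lambda=1+m/a$ and $d_i=(\tau+h\theta)\lambda^{i-1}/a$, so that
\begin{equation}\label{eq:budget}
\tau+h\theta+m(d_1+\dots+d_{i-1})=ad_i .
\end{equation}
A packet that enters a queue of class $i$ at time $t$ is given the deadline $t+d_i+\theta$ to leave it. Suppose that some deadline is missed, and consider the earliest one. It belongs to a packet that entered a queue $q$, of class $i$ at port $v$, at time $t$. All packets that entered $q$ by time $t$ met their upstream deadlines. By \eqref{eq:budget} and $a\ge1$, the number of bits that entered $q$ in $[s,t]$ is therefore at most
\[
\sum_{f\in q}r_f\big((a+e_{f,v})d_i+t-s\big)\le I_q(d_i+t-s),\qquad s\le t .
\]
Let $s\le t$ be the last time at which $q$, before the arrivals of that instant, is empty and has zero credit. By R2 and FIFO order, at any time $t'>t$ at which the packet has not left, the credit is at least $I_q(t'-s)-I_q(d_i+t-s)$. Now \eqref{eq:credit} gives $t'\le t+d_i+\theta$, a contradiction.

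All deadlines are thus met, so $D\le h\theta+m(d_1+\dots+d_p)$. This is \eqref{eq:upper}.
\end{proof}

\section{Lower Bound on the Latency of an Arbitrary Configuration}
\label{sec:lower}

\begin{theorem}[Unavoidable Latency]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $u_0(\varepsilon)>0$ with the following property. Let $p,h\ge1$, $u\in(0,1]$, $\gamma>0$ and $\tilde u=(1-\varepsilon)u$. There are $\alpha>0$, $L_0>0$, a degree $\Delta$, and $\Delta$-regular $(h,u,\gamma)$-networks with arbitrarily large numbers $N$ of nodes, in which every configuration satisfies the following for $L\le L_0$:
\begin{enumerate}
\item $1+D/\tau\ge(1+\tilde u)^h$;
\item if $u\le u_0(\varepsilon)$ and $\tilde uh<2p$, then $1+D/\tau\ge\Big(\dfrac{2p+\tilde uh}{2p-\tilde uh}\Big)^p$;
\item if $u\le u_0(\varepsilon)$ and $\tilde uh\ge2p$, then $D\ge\tau N^\alpha$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. Lemma~\ref{lem:net} provides networks that are trees locally and look random globally. Lemma~\ref{lem:traffic} uses the first property to show that the idle slopes must pay for all accumulated bursts. Lemma~\ref{lem:path} uses the second to bound this payment from below.

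\subsection{The networks}

\begin{lemma}\label{lem:net}
Let $h,Z\ge1$ be integers and $\delta\in(0,1)$. For every sufficiently large integer $k$ there is a degree $\Delta$ and there are arbitrarily large $\Delta$-regular graphs as follows. The graph has $N$ nodes, a set $E$ of directed links, girth at least $\frac23\log_{\Delta-1}N$, and a family $F$ of directed paths of length $h$ such that:\\
\textbf{N1:} every link lies on at most $k$ paths, and $h|F|\ge(1-\delta)k|E|$;\\
\textbf{N2:} no two paths share a pair of consecutive links;\\
\textbf{N3:} for every coloring of $E$ with $Z$ colors, the colors of the odd-numbered links of a uniformly random path of $F$ are within total variation distance $\delta$ of the colors of independent uniformly random links. The same holds for the even-numbered links.
\end{lemma}

\begin{proof}
Let $\Delta-1$ be a prime congruent to $1$ modulo $4$. By \cite{lps}, there are arbitrarily large $\Delta$-regular graphs with the stated girth whose random walk matrix $P$ satisfies $\|P-\Pi\|\le2/\sqrt\Delta$, where $\Pi$ is the projection on constant vectors. In such a graph, sample $\lceil(1-\delta/2)k|E|/h\rceil$ independent stationary random walks of $h$ steps.

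Delete a walk if it backtracks, if it shares a pair of consecutive links with another sampled walk, or if one of its links lies on at least $k$ other sampled walks. For a given walk these events have probabilities at most $h/\Delta$, $hk/\Delta$ and $4h/(\delta^2k)$; the last bound is Chebyshev's inequality. Take $k$ large and then $\Delta$ large. By Markov's inequality, with probability at least $3/4$ at most a fraction $\delta/4$ of the walks is deleted. The others are paths once the girth exceeds $h$, and they satisfy N1 and N2.

Fix a coloring. Let $P_b$ be obtained from $P$ by keeping only the links of color $b$, so that $\|P_b\|\le1$. With the normalized inner product, the links of one parity of a walk have colors $b_1,\dots,b_\ell$ with probability
\[
\langle\mathbf 1,P_{b_1}PP_{b_2}P\cdots PP_{b_\ell}\mathbf 1\rangle .
\]
Replacing each $P$ by $\Pi$ gives the probability for independent links, and changes the value by at most $2h/\sqrt\Delta$. For large $\Delta$ the two laws are therefore within $\delta/4$.

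By Hoeffding's inequality, the frequency of a given set of color sequences among the sampled walks differs from its probability by more than $\delta/4$ with probability at most $2\exp(-\delta^2k|E|/(16h))$. There are at most $2Z^{|E|}2^{Z^h}$ choices of parity, coloring and set. For large $k$, with probability at least $3/4$ no such deviation occurs. The deletion changes the empirical law by at most $\delta/4$, so N3 holds too.
\end{proof}

\subsection{The traffic}

For positive $d_1,\dots,d_h$ define the \emph{cost}
\begin{equation}
S(d_1,\dots,d_h)=\sum_{j=1}^h\frac{\tau+d_1+\dots+d_{j-1}}{d_j}.
\end{equation}
Its $j$th term is the idle slope, per unit of flow rate, that clears the burst accumulated before hop $j$ within time $d_j$.

Besides $I_q\le c$ and the budget $C$, we use only two consequences of R1--R3.\\
\textbf{S1:} Queue $q$ sends at most $I_qt+L$ bits in $[0,t]$, since its credit is at least $-L$.\\
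\textbf{S2:} If a port receives only packets of length $L$, all for queue $q$, then each packet starts at its arrival time or $L/I_q$ after the start of the previous one, whichever is later. It leaves $L/c$ after it starts.

\begin{lemma}\label{lem:traffic}
Let $\delta\le1/5$, $K=4h/(u\delta^2)$ and $k\ge2hpK/\delta$. In the networks of Lemma~\ref{lem:net}, let each path carry one flow of rate $\rho=uC/k$, and let $L\le\delta\rho\tau/h$. There is $\alpha>0$, independent of $N$ and $L$, such that for large $N$ every configuration with $D<\tau N^\alpha$ has the following property. There are numbers $d_q\ge0$, one per queue, and a set $F'\subseteq F$ with $|F'|\ge(1-3\delta)|F|$. Along each $f\in F'$ the numbers $d_q$ are positive and sum to at most $D$, and their costs $S_f$ satisfy
\begin{equation}\label{eq:cost}
\sum_{f\in F'}S_f\le\frac{(1+5\delta)(1+\delta)}{1-\delta}\cdot\frac{h|F|}{u}.
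\end{equation}
\end{lemma}

\begin{proof}
Fix a configuration with finite $D$. By S1, a queue $q$ contains at most $I_q/\rho$ flows. Call a flow \emph{usable} if all its queues have $I_q\ge K\rho$. A queue that violates this contains fewer than $K$ flows. Since $k|E|\le2h|F|$, at most $pK|E|\le\delta|F|$ flows are not usable. We keep them silent and ignore them from now on. Queues without a usable flow are also ignored, and get $d_q=0$.

\emph{Step 1: a recursion.} Let $\beta=1+5\delta$ and $d_q^{(0)}=0$. Let $T^{(n)}_{f,q}$ be $\tau$ plus the sum of $d^{(n)}_{q'}$ over the queues $q'$ that precede $q$ on $f$. Define $d_q^{(n+1)}$ as the largest $d\ge0$ such that
\begin{equation}\label{eq:rec}
\sum_{f\in q}\rho\min\big(T^{(n)}_{f,q},\,\delta Kd\big)\ge\beta I_qd .
\end{equation}
Equality holds at this $d$. By induction, $d_q^{(n)}$ is nondecreasing in $n$. The left side of \eqref{eq:rec} is concave in $d$ and linear on $[0,\tau/(\delta K)]$, so every positive $d_q^{(n)}$ is at least $\tau/(\delta K)$.

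Let $n_0$ be the largest integer such that the girth exceeds $2(n_0+1)h+1$. It is at least a constant times $\log N$. In Steps 2 and 3 we prove that every usable flow $f_0$ satisfies
\begin{equation}\label{eq:real}
\sum_{q\text{ on }f_0}d_q^{(n_0)}\le D .
\end{equation}

\emph{Step 2: a tree of flows.} The root of the tree is $f_0$. It has order $n_0$, and its \emph{stem} is its whole path. If $f$ has order $n\ge1$ and $v$ is a link of its stem, the \emph{children of $f$ at $v$} are the other flows in the queue of $f$ at $v$. Such a child has order $n-1$, and its stem is the part of its path before $v$.

All these paths lie within distance $(n_0+1)h$ of the destination $o$ of $f_0$, and that part of the graph is a tree. Call a link inward if it points toward $o$. On a path, a link that precedes an inward link is inward. Hence all stem links are inward.

We claim that each link lies on the stem of at most one member of the tree of flows. A link that ends at $o$ can lie only on the stem of the root. Otherwise, let $v'$ be on the stem of $g$, and let $v$ be the inward link that follows $v'$. By induction on the distance to $o$, the link $v$ is on the stem of exactly one member $f$. Then $g$ is $f$ or a child of $f$ at $v$. These are distinct flows, and by N2 only one of them uses the pair $(v',v)$. This proves the claim.

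A child of $f$ at $v$ uses no inward link after $v$. Indeed, if an inward link follows $v$, then $f$ uses it, and N2 excludes the child. So $v$ is the last inward link of the child, which shows that no flow occurs twice in the tree. It also shows that, when flows outside the tree are silent, a stem link $v$ of $f$ carries only $f$ and its children at $v$, all in one queue. Thus S2 applies at every stem link. Traffic on outward links never returns to a stem.

\emph{Step 3: timing.} All packets have length $L$. Let $f$ have order $n$, and let $q$ be its queue at a stem link $v$. A \emph{blocking pattern} for $(f,v)$ is a finite amount of conforming traffic of the children of $f$ at $v$ and their descendants, with two properties. All packets of these children reach $q$ before time $0$. If the first packet of $f$ reaches $q$ at time $0$, it waits at least $d_q^{(n)}$. By Step 2, the traffic of disjoint subtrees can be shifted in time independently. Negative times are removed by a final shift.

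We construct blocking patterns by induction on the order. If the required wait is zero, no traffic is needed. So let $f$ have order $n+1$ and $d=d_q^{(n+1)}>0$. For a child $g$ at $v$, put
\[
b=\min\big(T^{(n)}_{g,q},\,\delta Kd\big)\ge\tau .
\]
Let $g$ emit $\ell=\lfloor\rho b/L\rfloor$ packets, the $i$th at time $\max(0,iL/\rho-\tau)$. This traffic conforms and has at least $(1-\delta)\rho b$ bits. The first packet is emitted at time $0$ and the last by time $b-\tau$. Going along the stem of $g$, shift the blocking pattern of each link so that its time origin is the arrival of the first packet of $g$.

Let $t_j$ be the arrival time of that packet at hop $j$, and let $\sigma=L/(K\rho)$. In each queue $q'$ of the stem, no other packet comes between those of $g$, and $L/c\le L/I_{q'}\le\sigma$. By S2 and induction on $j$ and $i$, packet $i$ reaches hop $j$, up to and including $v$, no later than
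\[
\max\big(t_j,\ b-\tau+(j-1)\sigma\big)+(i-1)\sigma .
\]
At $v$ we have $t_j\ge T^{(n)}_{g,q}-\tau\ge b-\tau$. Hence all packets of $g$ reach $q$ in an interval of length less than $(\ell+h)\sigma\le(b+\tau)/K\le2\delta d$. Shift the traffic of $g$ and its descendants so that this interval lies in $[-2\delta d,0)$, and do so for every child.

The term of $f$ itself in \eqref{eq:rec} is at most $\rho\delta Kd\le\delta I_qd$. The children therefore bring at least $(1-\delta)(\beta-\delta)I_qd$ bits. By S2, the first packet of $f$ starts no earlier than
\[
-2\delta d+(1-\delta)(1+4\delta)d\ge d .
\]
This completes the induction. Sending one packet of $f_0$ through the blocking patterns of all its links proves \eqref{eq:real}.

\emph{Step 4: an approximate fixed point.} Say that $q$ \emph{jumps} at $n<n_0$ if $d_q^{(n+1)}>(1+\delta)d_q^{(n)}$. If some queue jumps more than $\delta n_0/h$ times, then \eqref{eq:real} gives
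\[
D\ge\frac{\tau}{\delta K}(1+\delta)^{\delta n_0/h-1}\ge\tau N^\alpha
\]
for a suitable $\alpha>0$ and large $N$. Otherwise each flow meets at most $\delta n_0$ jumps in total. We can then fix $n<n_0$ such that at most $\delta|F|$ flows use a queue that jumps at $n$. Put $d_q=d_q^{(n)}$.

Call $f$ \emph{truncated} at $q$ if $T^{(n)}_{f,q}\ge\delta Kd_q^{(n+1)}$. At most $\beta I_q/(\rho\delta K)$ flows are truncated at $q$. For $d_q^{(n+1)}>0$ this follows from equality in \eqref{eq:rec}. For $d_q^{(n+1)}=0$ it follows from the failure of \eqref{eq:rec} at small $d>0$. In total, at most $\beta k|E|/(u\delta K)\le\delta|F|$ flows are truncated somewhere.

Let $F'$ consist of the usable flows that are truncated nowhere and use no queue that jumps at $n$. Then $|F'|\ge(1-3\delta)|F|$. Along these flows the numbers $d_q$ are positive, and they sum to at most $D$ by \eqref{eq:real}. For each queue that they use, equality in \eqref{eq:rec} gives
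\[
\sum_{f\in F',\,f\in q}\frac{T^{(n)}_{f,q}}{d_q}\le\beta(1+\delta)\frac{I_q}{\rho}.
\]
Sum over these queues. Since $\sum_qI_q/\rho\le C|E|/\rho=k|E|/u$, property N1 gives \eqref{eq:cost}.
\end{proof}

\subsection{The cost of having only $p$ classes}

A flow has low cost when its delays increase quickly along its path. Each port offers only $p$ delays. However, different ports may offer different ones, and the flow may choose among them knowing its whole path. The next lemma shows that this freedom gains almost nothing.

\begin{lemma}\label{lem:path}
For every $\eta\in(0,1/31]$ there is $u_0\in(0,\eta]$ with the following property. Let $u\le u_0$, $uh\ge\eta p$ and $R=(1+\eta)/u$. Let $F$ satisfy N3 with $Z=2^{\lceil9p/\eta\rceil}$, and give every port $v$ a set $X_v$ of at most $p$ real numbers. Then, for all but a fraction $\eta/2+2\delta$ of the paths $(v_1,\dots,v_h)\in F$, the following holds. If $\ln d_j\in X_{v_j}$ for all $j$ and $S(d_1,\dots,d_h)\le hR$, then $G=\ln(1+\sum_jd_j/\tau)$ satisfies
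\begin{equation}\label{eq:key}
2p\tanh\frac{G}{2p}\ge(1-30\eta)\frac hR .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\Gamma\ge1$ such that $\Gamma\eta^2\ge30(1+\Lambda/\eta)$, where $\Lambda=\ln(8\sqrt\Gamma)$. Put $\omega(w)=8(w/2+1)^2e^{-w\eta^2/256}$. Choose $w_0\ge1/\eta$ such that $8\,\omega(w)^{\eta/2}\le\eta/4$ for all $w\ge w_0$, and let $u_0=1/(\Gamma w_0)$. These constants depend only on $\eta$.

Fix an even integer $w\in[R/\Gamma,2R/\Gamma]$; then $w\ge w_0$. Divide the first $Mw$ hops into $M=\lfloor h/w\rfloor$ consecutive \emph{windows} of $w$ hops. Since $h/w\ge\Gamma\eta p/4$, we have
\begin{equation}\label{eq:M}
M\ge\frac{\Gamma\eta p}{5}\ge\frac{6p}{\eta}\Big(1+\frac\Lambda\eta\Big)\ge\frac{9p}{\eta},
\qquad Mw\ge(1-\eta)h .
\end{equation}
For $J\subseteq\mathbb R$, let $\pi(J)$ be the fraction of ports $v$ for which $X_v$ meets $J$, and let $\nu(J)$ be the average of $|X_v\cap J|$ over all ports. Then $\pi\le\nu$, and $\nu$ is a measure of mass at most $p$.

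\emph{Step 1: typical paths.} A window $W$ of a path is \emph{fair at} $z\in\mathbb R$ if, for every interval $J$ that contains $z$, the set $X_{v_j}$ meets $J$ for at most $(\pi(J)+\eta)w$ hops $j\in W$. A path is \emph{typical} if, for all $\zeta_1\le\dots\le\zeta_M$, the $i$th window is fair at $\zeta_i$ for all but at most $\eta M$ values of $i$. We show that at most a fraction $\eta/2+2\delta$ of the paths is not typical.

Cut $\mathbb R$ at the points where the distribution function of $\nu$ first reaches or passes a positive multiple of $\eta/4$. The cut points and the complementary open intervals form at most $9p/\eta$ \emph{cells}, and each open cell has mass at most $\eta/4$. Color a port $v$ by the set of cells that $X_v$ meets. If $J^+$ is the union of the cells that meet an interval $J$, then $\pi(J^+)\le\pi(J)+\eta/2$.

Suppose that a window is not fair at $z$. Then there are a parity and a run $J^+$ of consecutive cells, containing the cell of $z$, such that more than a fraction $\pi(J^+)+\eta/2$ of the $w/2$ hops of that parity meet $J^+$. We say that this half-window \emph{fails} at the cell of $z$.

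First let the colors of one parity be independent. The Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{dgl} concerns $n$ independent identically distributed samples and a family of events with at most $s$ traces on any $n$ points. It states that some frequency deviates from its probability by more than $t$ with probability at most $8se^{-nt^2/32}$. The runs that contain a fixed cell have at most $(w/2+1)^2$ traces on $w/2$ colors, because each end of the run acts as one threshold. So a half-window fails at a fixed cell with probability at most $\omega(w)$.

By \eqref{eq:M} there are at most $4^M$ nondecreasing sequences of $M$ cells, and there are $2^M$ sets of windows. The probability that some such sequence makes at least $\eta M/2$ half-windows of this parity fail is thus at most $(8\,\omega(w)^{\eta/2})^M\le\eta/4$. By N3, the corresponding fraction of paths of $F$ is at most $\eta/4+\delta$. Adding the two parities proves the assertion.

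\emph{Step 2: a monotone coordinate.} Fix a typical path and numbers $d_j$ as in the statement, and let $x_j=\ln d_j$. For $0\le j\le h$ define
\[
A_j=\tau+\sum_{i\le j}d_i,\qquad B_j=B_h+\sum_{i>j}\frac1{d_i},\qquad z_j=\frac12\ln\frac{A_j}{B_j},
\]
where $B_h>0$ is chosen so that $B_0/B_h=A_h/A_0=e^G$. Then $z_j$ is increasing, $z_h-z_0=G$ and $A_0B_0=A_hB_h$. Since $A_jB_j-A_{j-1}B_{j-1}=B_jd_j-A_{j-1}/d_j$, we obtain
\begin{equation}\label{eq:Y}
\sum_{j=1}^h\Big(\frac{A_{j-1}}{d_j}+B_jd_j\Big)=2S(d_1,\dots,d_h)\le2hR .
\end{equation}

Let $\Psi(y)$ be the average over all ports $v$ of $\max_{x\in X_v}\sech^2(y-x)$, an empty maximum being zero. For one port, split $[z_0,z_h]$ into at most $p$ intervals according to the nearest point of $X_v$. The integral of $\sech^2$ over an interval of length $g$ is at most $2\tanh(g/2)$, which is concave in $g$. Hence
\begin{equation}\label{eq:Psi}
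\int_{z_0}^{z_h}\Psi\le2p\tanh\frac{G}{2p}.
\end{equation}

We bound this integral from below, one window at a time. For $W=\{i+1,\dots,i+w\}$, write $A,B,z$ for the values at index $i$ and $A',B',z'$ for the values at index $i+w$. With sums over $j\in W$, put
\[
P=\sum d_j,\qquad Q=\sum\frac1{d_j},\qquad Y=\sum\Big(\frac{A_{j-1}}{d_j}+B_jd_j\Big),\qquad\mu=\int_z^{z'}\Psi .
\]
Thus $A'=A+P$, $B=B'+Q$ and $Y\ge AQ+B'P$. We show that all but $2\eta M$ windows satisfy
\begin{equation}\label{eq:window}
R\mu+\frac{Y}{2R}\ge2(1-12\eta)w .
\end{equation}
This is immediate if $Y>4wR$. As the path is typical, at most $\eta M$ windows are not fair at their own point $z$. It remains to consider the windows that are fair at $z$ and have $Y\le4wR\le4w^2\Gamma$. Call such a window \emph{wide} if $z'-z>\eta$, and \emph{narrow} otherwise.

\emph{Step 3: wide windows are rare.} Since $B\ge Q$ and $A'\ge P$,
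\[
\sum e^{z-x_j}=Q\sqrt{A/B}\le\sqrt{AQ},\qquad\sum e^{x_j-z'}=P\sqrt{B'/A'}\le\sqrt{B'P}.
\]
Both sums are at most $\sqrt Y\le2w\sqrt\Gamma=we^\Lambda/4$. So at least half of the $x_j$ lie in $J=[z-\Lambda,z'+\Lambda]$, and fairness gives $\nu(J)\ge\pi(J)\ge1/2-\eta\ge1/3$.

The intervals $[z,z']$ of the wide windows have disjoint interiors and lengths above $\eta$. Hence a point of $\mathbb R$ lies in at most $2+2\Lambda/\eta$ of the intervals $J$. As $\nu$ has mass at most $p$, there are at most $6p(1+\Lambda/\eta)$ wide windows. By \eqref{eq:M} this is at most $\eta M$.

\emph{Step 4: narrow windows satisfy \eqref{eq:window}.} Let $H=\sum\cosh(z-x_j)$, so that $2H=(AQ+BP)/\sqrt{AB}$. In a narrow window, $A'\le e^{2\eta}A$ and $B\le e^{2\eta}B'$. Therefore $Y\ge e^{-2\eta}(AQ+BP)$, and
\[
2(z'-z)=\ln\frac{A'}{A}+\ln\frac{B}{B'}\ge\frac{P}{A'}+\frac QB\ge e^{-2\eta}\,\frac{AQ+BP}{AB}.
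\]
Multiplying the two inequalities gives
\begin{equation}\label{eq:prod}
(z'-z)\,Y\ge2e^{-4\eta}H^2 .
\end{equation}

For $0<t\le1$, the set $J_t=\{x:\sech^2(z-x)\ge t\}$ is an interval that contains $z$, and $\Psi(z)=\int_0^1\pi(J_t)\,dt$. Let $W'$ be $W$ without the $\lceil\eta w\rceil$ hops whose $x_j$ are nearest to $z$, so that $|W'|\ge(1-2\eta)w$. By fairness, $w\pi(J_t)\ge|\{j\in W':x_j\in J_t\}|$. Integrating over $t$ and using the convexity of $y\mapsto y^{-2}$,
\begin{equation}\label{eq:level}
\Psi(z)\ge\frac1w\sum_{j\in W'}\sech^2(z-x_j)\ge\frac{|W'|^3}{wH^2}\ge(1-2\eta)^3\frac{w^2}{H^2}.
\end{equation}
The function $\ln\sech^2$ is $2$-Lipschitz, so $\mu\ge e^{-2\eta}(z'-z)\Psi(z)$. With \eqref{eq:prod} and \eqref{eq:level} this gives
\[
\mu Y\ge2e^{-6\eta}(1-2\eta)^3w^2\ge2(1-12\eta)w^2 .
\]
The inequality of arithmetic and geometric means now yields \eqref{eq:window}.

Finally, sum \eqref{eq:window} over the at least $(1-2\eta)M$ windows that satisfy it. By \eqref{eq:Y} and \eqref{eq:M},
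\[
R\int_{z_0}^{z_h}\Psi+h\ge2(1-12\eta)(1-2\eta)(1-\eta)h\ge2(1-15\eta)h .
\]
Together with \eqref{eq:Psi}, this is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta=\varepsilon/31$ and $R=(1+\eta)/u$, and take $u_0$ from Lemma~\ref{lem:path}. Choose $\delta\in(0,1/10]$ such that
\[
\frac{(1+5\delta)(1+\delta)}{(1-\delta)(1-5\delta-\eta/2)}\le1+\eta .
\]
Take the networks of Lemma~\ref{lem:net} with $Z=2^{\lceil9p/\eta\rceil}$, and with $k\ge1/\gamma$ large enough for Lemma~\ref{lem:traffic}. With the flows of that lemma they are $(h,u,\gamma)$-networks. Let $L_0=\delta\rho\tau/h$.

If $D\ge\tau N^\alpha$, all three claims hold for large $N$. Otherwise Lemma~\ref{lem:traffic} provides $d_q$ and $F'$. Let $X_v$ be the set of the values $\ln d_q$ over the queues $q$ of $v$ with $d_q>0$. If $u\le u_0$ and $uh\ge\eta p$, remove from $F'$ the exceptional paths of Lemma~\ref{lem:path}. In all cases at least $(1-5\delta-\eta/2)|F|$ flows remain. By \eqref{eq:cost}, one of them has cost at most $hR$.

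Let $d_1,\dots,d_h$ be the numbers along this flow, and $G=\ln(1+\sum_jd_j/\tau)\le\ln(1+D/\tau)$. The function $y\mapsto\ln(1+1/y)$ is convex and decreasing, so
\begin{equation}\label{eq:jensen}
G=\sum_{j=1}^h\ln\Big(1+\frac{d_j}{\tau+d_1+\dots+d_{j-1}}\Big)\ge h\ln\Big(1+\frac1R\Big).
\end{equation}
As $1/R\ge\tilde u$, this proves 1).

Now let $u\le u_0$. We claim that
\begin{equation}\label{eq:final}
2p\tanh\frac{G}{2p}\ge\tilde uh .
\end{equation}
If $uh\ge\eta p$, this follows from \eqref{eq:key}. If $uh<\eta p$, then \eqref{eq:jensen} gives $G\ge h/(R+1)\ge uh/(1+2\eta)$, and \eqref{eq:final} follows because $\tanh$ is increasing and $\tanh y\ge(1-\eta^2)y$ on $[0,\eta]$. For $\tilde uh<2p$, solving \eqref{eq:final} for $G$ gives 2). For $\tilde uh\ge2p$, \eqref{eq:final} is impossible, so $D\ge\tau N^\alpha$. This is 3).
\end{proof}

\subsection{Tightness}

We now compare the two theorems. Let $p^*(h,u)$ be the least $p$ for which $D^*(p,h,u)$ is finite.

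\begin{proposition}\label{prop:tight}
\begin{enumerate}
\item If $p\ge h$, then $D^*(p,h,u)=(1+u)^h-1$ for all $u\in(0,1]$.
\item $p^*(h,u)=\Theta(1+uh)$, uniformly in $h\ge1$ and $u\in(0,1]$. As $u\to0$ and $uh\to\infty$, $p^*(h,u)=(1+o(1))uh/2$.
\item If $u\to0$, $p\to\infty$ and $uh/(2p)\to x\in(0,1)$, then $(1+D^*)^{1/p}\to(1+x)/(1-x)$.
\item Let $p\ge2$ be fixed, $h\to\infty$ and $uh\to\kappa$. If $\kappa>2p$, then eventually $D^*=\infty$. If $\kappa<2p-2$, then
\[
\Big(\frac{2p+\kappa}{2p-\kappa}\Big)^p-o(1)\le1+D^*\le\Big(\frac{2p-2+\kappa}{2p-2-\kappa}\Big)^p+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For 1), apply case 1) of Theorem~\ref{thm:upper} with $h$ of the classes, so that $m=1$ and $a=1/u$. Claim 1) of Theorem~\ref{thm:lower} with $\varepsilon\to0$ gives the matching bound.

Case 1) of Theorem~\ref{thm:upper} also gives $p^*\le\lceil2uh\rceil$. Since $D^*$ is nondecreasing in $u$, claim 3) of Theorem~\ref{thm:lower} gives
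\[
p^*>(1-\varepsilon)\min\big(u,u_0(\varepsilon)\big)\,h/2 .
\]
Case 2) of Theorem~\ref{thm:upper}, with $m=\lceil(h-1)/(p-1)\rceil$, gives
\begin{equation}\label{eq:limit}
1+D^*\le\Big(\frac{2+u(m+1)}{2-u(m-1)}\Big)^p\qquad\text{if }u<\frac2{m+1}.
\end{equation}
In particular, $p^*\le1+\lceil uh/(2-2u)\rceil$ for $u<1$. These three bounds on $p^*$ prove 2).

In 3) we have $um\to2x$, and in 4) we have $um\to\kappa/(p-1)$. The upper bounds follow from \eqref{eq:limit}. The lower bounds follow from claims 2) and 3) of Theorem~\ref{thm:lower}, because $u_0(\varepsilon)$ depends on neither $p$ nor $h$.
\end{proof}

For fixed $p$, item 4) locates the critical value of $uh$ to within the contribution of one class; its exact value in $[2p-2,2p]$ remains open. Without a restriction on flow rates, case 1) of Theorem~\ref{thm:upper} uses $(1+o(1))uh$ classes in the regime of item 2), which is twice the lower bound.

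Disabling the shapers does not make a fixed number of queues sufficient.

\begin{proposition}
Suppose that a configuration may also disable any of the shapers, and may select among the eligible queues by any rule that does not leave the line idle while one is eligible. Let the flow rates at each port sum to at most $Uc$, with $U\le1$. If $U/p\le u_0(\varepsilon)$ and $(1-\varepsilon)Uh\ge2p^2$, then there are arbitrarily large networks of bounded degree in which every configuration has $D\ge\tau N^\alpha$, for some $\alpha>0$ and all sufficiently small $L$.
\end{proposition}

\begin{proof}
Properties S1 and S2 still hold if a queue without a shaper is given the value $I_q=c$. These values sum to at most $pc$ at each port. The proof of Theorem~\ref{thm:lower} does not use $C<c$, so it applies with $C=pc$ and $u=U/p$.
\end{proof}

\section{Numerical Evaluation}
\label{sec:eval}

Table~\ref{tab:util} lists utilizations below which $D^*$ is finite. For seven hops, three classes triple the utilization that is covered by the single-class bound, and seven classes cover the whole budget.

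\begin{table}[h]
\centering
\caption{Utilization $u$ below which $D^*$ is finite, by \cite{charny} for $p=1$ and by Theorem~\ref{thm:upper} for $p=3$ and $p=7$.}
\label{tab:util}
\begin{tabular}{|c|c|c|c|}
\hline
 & $h=7$ & $h=16$ & $h=64$\\ \hline
$p=1$ & $1/6$ & $1/15$ & $1/63$\\ \hline
$p=3$ & $1/2$ & $2/9$ & $2/33$\\ \hline
$p=7$ & $1$ & $1/2$ & $1/6$\\ \hline
\end{tabular}
\end{table}

Consider the usual AVB target of $2$~ms over $h=7$ hops, with $\tau=125~\mu$s. Take $p=7$, $c=10$~Gbps, $C=0.75c$ and $L=12$~kb, so that $\theta=33.6~\mu$s. At $u=0.28$, case 1) of Theorem~\ref{thm:upper} guarantees $1.91$~ms in every topology and for any number of flows.

In the limit of short packets, Proposition~\ref{prop:tight} gives the best possible guarantee for any fixed $p\ge7$. It is $2.01$~ms at $u=1/2$ and $15.9$~ms at $u=1$. In this limit, no fixed number of classes meets the target in all topologies once half of the budget is reserved.

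The lower bounds concern guarantees that must hold in all networks. The degree $\Delta$, the number $k$ of flows per port and the ratio $C\tau/L_0$ do not depend on $N$, but they are very large and have not been optimized. A particular network can have a much smaller latency. Also, claim 3) of Theorem~\ref{thm:lower} asserts growth with the network size, not instability of a fixed network.

\begin{thebibliography}{99}
\bibitem{msl} E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, ``Improved credit bounds for the credit-based shaper in time-sensitive networking,'' \emph{IEEE Networking Letters}, 2019. arXiv:1901.04957.
\bibitem{cao} J. Cao, P. J. L. Cuijpers, R. J. Bril, and J. J. Lukkien, ``Independent yet tight WCRT analysis for individual priority classes in Ethernet AVB,'' in \emph{Proc. RTNS}, 2016, pp. 55--64.
\bibitem{zhao} L. Zhao, P. Pop, Z. Zheng, H. Daigmorte, and M. Boyer, ``Latency analysis of multiple classes of AVB traffic in TSN with standard credit behavior using network calculus,'' arXiv:2005.08256, 2020.
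\bibitem{maile} L. Maile \emph{et al.}, ``On the validity of credit-based shaper delay guarantees in decentralized reservation protocols,'' arXiv:2311.04513, 2023.
\bibitem{tutorial} A. Grigorjew, S. Geissler, J. Schmitt, and T. Hossfeld, ``Decentralized latency models and information flow for TSN shapers -- a tutorial,'' arXiv:2610.11999, 2026.
\bibitem{charny} A. Charny and J.-Y. Le Boudec, ``Delay bounds in a network with aggregate scheduling,'' in \emph{Proc. Quality of Future Internet Services}, 2000.
\bibitem{bennett} J. C. R. Bennett, K. Benson, A. Charny, W. F. Courtney, and J.-Y. Le Boudec, ``Delay jitter bounds and packet scale rate guarantee for expedited forwarding,'' \emph{IEEE/ACM Trans. Networking}, vol. 10, 2002.
\bibitem{zdh} Z.-L. Zhang, Z. Duan, and Y. T. Hou, ``Fundamental trade-offs in aggregate packet scheduling,'' in \emph{Proc. IEEE ICNP}, 2001.
\bibitem{ats} E. Mohammadpour, E. Stai, M. Mohiuddin, and J.-Y. Le Boudec, ``Latency and backlog bounds in time-sensitive networking with credit based shapers and asynchronous traffic shaping,'' in \emph{Proc. ITC 30}, 2018. arXiv:1804.10608.
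\bibitem{merlin} P. M. Merlin and P. J. Schweitzer, ``Deadlock avoidance in store-and-forward networks -- I: Store-and-forward deadlock,'' \emph{IEEE Trans. Communications}, vol. 28, 1980.
\bibitem{bf} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Applied Mathematics}, vol. 3, 1981.
\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, 1988.
\bibitem{dgl} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\end{thebibliography}

\end{document}
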